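# A Guided Multi-Exchange Local Search Algorithm for Capacitated Facility Location with Equal Opening Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial-time 2.103-approximation algorithm for the metric capacitated facility location problem when all opening costs are equal. Capacities are hard and arbitrary, and demands may be split. To our knowledge, the best previous ratio for this case is $3+\epsilon$, due to Friggstad and Wu. The natural linear program has integrality gap at least 2 in this case. Our algorithm is a local search whose objective includes a reserve for the future cost of moving each client. The right reserve depends on the client's service cost in an optimal solution. We show that a poor local optimum reveals how to correct our estimate of these unknown costs. The result does not cover arbitrary opening costs.

**Key words:** capacitated facility location, approximation algorithm, non-oblivious local search.

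## 1 Introduction

An instance of the capacitated facility location problem (CFLP) consists of a set $\mathcal D$ of $n$ clients and a set $\mathcal F$ of $m$ facilities in a metric $c$. Client $j$ has demand $d_j>0$. Facility $i$ has capacity $u_i>0$ and can be opened once, at cost $f_i$. A solution is a set $S\subseteq\mathcal F$ together with an allocation $x\ge 0$, supported on $S$, such that $\sum_i x_{ij}=d_j$ and $\sum_j x_{ij}\le u_i$. Its cost is
$$C(S,x)=\sum_{i\in S}f_i+\sum_{i,j}c_{ij}x_{ij}.$$
Throughout, $(S^*,x^*)$ is an optimal solution with facility cost $F^*$ and service cost $C^*$, and $\mathrm{OPT}=F^*+C^*$.

Pál, Tardos and Wexler [14] gave the first constant ratio for arbitrary capacities. Zhang, Chen and Ye [15] introduced multi-exchange operations and obtained $3+2\sqrt2+\epsilon$. They showed that their analysis is tight and asked for new local improvement procedures. Bansal, Garg and Gupta [5] later obtained $5+\epsilon$.

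The case $f_i=f$ for all $i$ has been studied separately. Levi, Shmoys and Swamy [12] gave a 5-approximation. The ratio was lowered to $4.562+\epsilon$ by Aardal et al. [1], to 4 by Kao [11], and to $3.733+\epsilon$ by Dabas, Garg and Gupta [8]. Friggstad and Wu [10] recently obtained $3+\epsilon$ with multiple swaps, even when outliers are allowed. Two co-located facilities of capacity $u$ with total demand $u+1$ show that the natural linear program has gap at least 2.

The ratio 3 is a natural limit for the usual exchange argument. Even if its operations open each optimal facility only once, that argument bounds the facility cost of a local optimum by $F^*+C^*+C_s$, where the service cost satisfies $C_s\le F^*+C^*$. These bounds give the ratio 3, and scaling does not improve it. We get well below this limit.

**Theorem 1.** *Suppose all opening costs are equal. Fix a rational $\lambda\in[\frac12,1]$ and a constant $\epsilon_0>0$, and let*
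$$\eta_\lambda=(1+\lambda)\Big(1-\frac{\ln(1+\lambda)}{\lambda}\Big).$$
*A deterministic polynomial-time algorithm finds a feasible solution of cost at most*
$$(1+1/\lambda)F^*+(1+2\eta_\lambda)C^*+\epsilon_0\,\mathrm{OPT}.$$
*For $\lambda=10/11$ the two coefficients are $2.1$ and $2.1023\ldots$, which gives a $2.103$-approximation.*

The proof rests on three ideas.

1. Each open facility has a *level* $z$, an upper bound on the used fraction of its capacity. The search objective charges $f(1/\lambda+z)$ for the facility. Moving its demand to optimal facilities accounts for a fraction $z$ of its true cost. Closing it at rate $\lambda(1-z)$, using spare capacity at other open facilities, accounts for the rest.
2. Closings fall mainly on the clients of nearly empty facilities. We even out this burden by giving each client a reserve that grows as the level of its facility falls.
3. The reserve should be proportional to the client's optimal service cost. We run the search with estimates of these costs. The resulting loss is linear in the estimation error, with coefficients that can be read from the local optimum, so a gradient method removes it.

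Several ingredients come from earlier work. Mahdian, Ye and Zhang [13] used a fixed charge plus a charge proportional to utilization for soft capacities. Rerouting a client through its optimal facility appears in Arya et al. [4], and exchange paths appear in [14, 15]. Lemma 3 uses pipage rounding [2]. Local search with an auxiliary objective has been used for submodular maximization [9] and for $k$-median [7]. The outer loop is Zinkevich's gradient method [16], applied in the spirit of round-or-cut arguments [3, 6].

Section 2 describes the search for fixed estimates, and Section 3 analyzes its local optima. Section 4 chooses the estimates and proves Theorem 1. Section 5 has final remarks.

## 2 Local search algorithm

We assume that the instance is feasible and that $f>0$. We first run the algorithm of [15], which gives a solution of cost $B$ with $\mathrm{OPT}\le B\le 6\,\mathrm{OPT}$.

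Fix $\epsilon\le 1/10$ with $1/\epsilon$ an integer. Put $a=1/\lambda\in[1,2]$ and $\theta=\lambda/(1+\lambda)\le\frac12$, and define
$$P(z)=\sum_{r=1}^{1/\epsilon}\frac{(\theta z)^r}{r+1},\qquad H(z)=P(1)-P(z),\qquad \eta=\lambda-P(1).$$
The infinite series would give $\eta=\eta_\lambda$, and the omitted terms sum to at most $2^{-1/\epsilon}$. Hence $0\le\eta\le\min\{1,\eta_\lambda+\epsilon\}$.

**Lemma 1.** *On $[0,1]$, the function $H$ is concave and nonincreasing, $H(1)=0$, and $0\le P'\le1$. Moreover, with $\delta=\lambda(1-z)$,*
$$\delta\big(H(0)-H(z)\big)+(1+\delta)\,zP'(z)-H(z)\le\eta-\delta. \tag{1}$$

*Proof.* The coefficients of $P$ are nonnegative, and $P'(z)\le\theta/(1-\theta)\le1$. This gives the first claims. Since $1+\delta=(1+\lambda)(1-\theta z)$, the left side of (1) equals
$$(1+\delta)\big(P(z)+zP'(z)\big)-P(1)\le(1+\delta)\frac{\theta z}{1-\theta z}-P(1)=\lambda z-P(1)=\eta-\delta.\qquad∎$$

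The search receives *weights* $k_j\ge0$ with $\sum_j d_jk_j\le B$. The weight $k_j$ is our estimate of
$$k^*_j=\frac1{d_j}\sum_i c_{ij}x^*_{ij}.$$

A *state* is a solution $(S,x)$ together with levels $z_i\in[0,1]$ such that each load $\ell_i=\sum_jx_{ij}$ is at most $z_iu_i$. We put $z_i=0$ for $i\notin S$, and write $K_i=\sum_jk_jx_{ij}$. The objective of the search is
$$\Phi=\sum_{i\in S}\big(f(a+z_i)+2H(z_i)K_i\big)+\sum_{i,j}c_{ij}x_{ij}.$$

There is one type of operation.

- **multi**$(T,R,Q)$: Here $T\subseteq\mathcal F$ and $R,Q\subseteq S\setminus T$, with $|T|\le1/\epsilon$, $|R|\le1+\epsilon^{-3}$ and $|Q|\le1$. Open the facilities of $T\setminus S$. Remove amounts $0\le y^-_{ij}\le x_{ij}$ and insert amounts $y^+_{ij}\ge0$ at facilities of $S\cup T$, keeping every client fully served. Choose new levels $z'_i\in[0,1]$ so that each new load is at most $z'_iu_i$. We require $z'_i=1$ for $i\in T$, and $z'_i\ge z_i-\epsilon$ for $i\in S\setminus(T\cup R)$. A facility in $Q$ must end with load zero, and is closed.

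Demand may be removed from a facility and inserted at the same facility. Put
$$h_i=\begin{cases}0&i\in T,\\ H(0)&i\in R,\\ H\big((z_i-\epsilon)^+\big)&\text{otherwise.}\end{cases}$$
The *cost* of the operation is
$$\begin{aligned}af\big(|T\setminus S|-|Q|\big)&+\sum_{i\in S\cup T}\Big(f(z'_i-z_i)+2P'(z_i)K_i\,(z_i-z'_i)^+\Big)\\&+\sum_{i,j}\Big((c_{ij}+2k_jh_i)\,y^+_{ij}-\big(c_{ij}+2k_jH(z_i)\big)\,y^-_{ij}\Big).\end{aligned}\tag{2}$$

**Lemma 2.** *The change in $\Phi$ is at most the cost of the operation. An operation of minimum cost can be found in polynomial time.*

*Proof.* The constraints on the levels give $H(z'_i)\le h_i$, which covers the inserted demand. By concavity, $H(z'_i)-H(z_i)\le P'(z_i)(z_i-z'_i)^+$. This covers the demand that stays at $i$, whose total weight is at most $K_i$. Closing an empty facility saves $f(a+z'_i)\ge af$. All other terms are exact.

There are $m^{O(\epsilon^{-3})}$ triples $(T,R,Q)$. For each triple, minimizing (2) is a linear program. ∎

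Let $\Gamma=7nm^3/\epsilon$. An operation is *admissible* if its cost is less than $-\epsilon B/\Gamma$. The search starts from the solution of cost $B$, with all its facilities at level 1, and performs admissible operations until none remains. We call the final state a *local optimum for $k$*.

**Theorem 2.** *A local optimum for $k$ can be found in polynomial time.*

*Proof.* Initially $\Phi\le3B$, and always $\Phi\ge0$. So the search performs at most $3\Gamma/\epsilon$ operations.

We use basic solutions of the linear programs. The current state enters only their objectives and right-hand sides. Each operation therefore adds only polynomially many bits to a common denominator of $x$ and $z$. ∎

## 3 Analysis of the algorithm

Fix a local optimum $(S,x,z)$ for $k$. Write $C_s=\sum_{i,j}c_{ij}x_{ij}$, and put $t_i=1-z_i$ and $\delta_i=\lambda t_i$ for $i\in S$. Let
$$M=\{i\in S\cap S^*: z_i>1-\epsilon\}.$$
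Define $\pi_i=0$ for $i\in M$, and
$$\pi_i=\frac{f-2P'(z_i)K_i}{u_i}\qquad\text{for } i\in S\setminus M.$$
For $i\in S\setminus M$, lowering the level by $\alpha/u_i$ contributes $-\alpha\pi_i$ to (2).

For $j\in\mathcal D$, $s\in S$ and $o\in S^*$, the *cell* $(j,s,o)$ is an amount $x_{sj}x^*_{oj}/d_j$ of the demand of $j$. We regard it as served by $s$ now and by $o$ in the optimum.

We define two kinds of elementary reassignment, shifts and transfers, and bound their total charge. We then pack them into operations.

### 3.1 Shifts

View each cell $(j,s,o)$ as an arc from $s$ to $o$ that carries the amount of the cell. Split each facility outside $M$ into two vertices, one for its outgoing arcs and one for its incoming arcs. Decompose the resulting flow into cycles and into paths from sources to sinks. This decomposition has the following properties.

- All vertices of cycles, and all interior vertices of paths, lie in $M$.
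- The paths starting at $s\in S\setminus M$ carry $\ell_s$ in total.
- Let $\ell^*_o$ be the optimal load of $o$. The paths ending at $o$ carry $\ell^*_o$ if $o\notin M$, and $(\ell^*_o-\ell_o)^+$ if $o\in M$.

A *shift* along a path or cycle moves the demand on each of its arcs from the tail to the head. Its *charge* per unit is the sum over its arcs $(j,s,o)$ of
$$c_{oj}-c_{sj}-2k_jH(z_s)+4\epsilon k_j .$$
For a path starting at $i$, we also subtract $\pi_i$. The total charge of all shifts is at most
$$C^*-C_s-2\sum_{i\in S}H(z_i)K_i+4\epsilon B-\sum_{i\in S\setminus M}\pi_i\ell_i. \tag{3}$$

For $o\in S^*$, let $\nu_o=\sum_{i\in S\setminus M}\alpha_{io}/u_i$, where $\alpha_{io}$ is the flow on paths from $i$ to $o$. Then $\sum_o\nu_o\le|S|$. Call $o$ *regular* if $o\notin S$ and $\nu_o\le1/\epsilon$, and *irregular* otherwise.

### 3.2 Transfers

**Lemma 3.** *Let $w_s>0$ and $z_s\in(0,1]$ be given for finitely many indices $s$, and put $t_s=1-z_s$. There is a finitely supported random vector $X$ with*
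$$0\le X_s\le w_s/z_s,\qquad \sum_sX_s=\sum_sw_s,\qquad \mathbb E X_s=w_s,$$
*such that the probabilities $p_s=\Pr[X_s=0]$ satisfy $p_s\le t_s$ and $\sum_s(t_s-p_s)\le1$. Moreover,*
$$\mathbb E(X_s-w_s)^+=\mathbb E(w_s-X_s)^+\le t_sw_s.$$

*Proof.* Start from $X=w$. While two coordinates lie strictly between their bounds, move mass between them until one reaches a bound. Choose the direction at random so that the means are preserved. At the end, at most one coordinate lies strictly between its bounds.

We have $t_s=\mathbb E[1-z_sX_s/w_s]$. The event $X_s=0$ contributes $p_s$ to this expectation, and the event $X_s=w_s/z_s$ contributes nothing. Hence
$$0\le t_s-p_s\le\Pr[0<X_s<w_s/z_s],$$
and the right sides sum to at most 1. The last claim follows from $\mathbb EX_s=w_s$ and $(w_s-X_s)^+\le w_s-z_sX_s$. ∎

For $s\in S\setminus M$ and $o\in S^*$, the *group* $(s,o)$ is the union of the cells $(j,s,o)$. Let $w_{so}$ be its amount. We ignore empty groups.

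For each $o$, apply Lemma 3 to the numbers $w_{so}$ and the levels $z_s$. This gives a vector $X^o$ and probabilities $p_{so}$. For each outcome, fix amounts $\tau^o_{ss'}\ge0$ with row sums $(w_{so}-X^o_s)^+$ and column sums $(X^o_{s'}-w_{s'o})^+$. Then $\tau^o_{ss}=0$. For any choice of one outcome per $o$,
$$\sum_o\tau^o_{ss'}\le\sum_o w_{s'o}\Big(\frac1{z_{s'}}-1\Big)\le(1-z_{s'})u_{s'}. \tag{4}$$

A *transfer* moves demand of a cell $(j,s,o)$ from $s$ to another facility $s'\in S\setminus M$. Its *charge* per unit is
$$c_{s'j}-c_{sj}+2k_j\big(H(0)-H(z_s)\big)+f/u_{s'}-\pi_s .$$
The *planned transfers* move the amount $\lambda\,\mathbb E\tau^o_{ss'}$ of group $(s,o)$ to $s'$, taken proportionally from its cells. Write $K^*_i=\sum_jk^*_jx_{ij}$.

**Lemma 4.** *The total charge of the planned transfers is at most*
$$2\sum_{i\in S\setminus M}\delta_i\Big(K^*_i+\big(H(0)-H(z_i)+z_iP'(z_i)\big)K_i\Big). \tag{5}$$

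*Proof.* Fix $o$. By Lemma 3, the planned transfers for $o$ move the same amount $e_{so}\le\delta_sw_{so}$ out of $s$ and into $s$.

Let $A_{so}$ and $A^*_{so}$ be the averages of $c_{sj}$ and $c_{oj}$ over the group $(s,o)$. The triangle inequality gives
$$c_{s'j}\le c_{oj}+c_{os'}\le c_{oj}+A^*_{s'o}+A_{s'o}.$$
So the distance terms for $o$ sum to at most
$$\sum_se_{so}\big((A^*_{so}-A_{so})+(A^*_{so}+A_{so})\big)\le2\sum_s\delta_sw_{so}A^*_{so}.$$
Since $\sum_ow_{so}A^*_{so}=K^*_s$, this gives the first term of (5).

At most a fraction $\delta_s$ of each cell at $s$ is moved. This gives the term with $H(0)-H(z_s)$.

The remaining terms for $s$ sum to
$$\sum_oe_{so}\Big(\frac f{u_s}-\pi_s\Big)\le\delta_s\ell_s\,\frac{2P'(z_s)K_s}{u_s}\le2\delta_sz_sP'(z_s)K_s.\qquad∎$$

### 3.3 The operations

Consider a collection of shifts and transfers that moves no demand twice, and in which every shifted path ends in a set $T$. We turn it into an operation by setting the levels as follows.

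- Facilities in $T$ get level 1.
- Facilities in $M\setminus T$ keep their levels. Their loads do not increase.
- For every other $i\in S$, the level changes by the change in load divided by $u_i$.

Let $R$ be the set of facilities whose level drops by more than $\epsilon$. The operation is feasible if the size bounds hold, the capacities in $T$ are respected, and each $s'$ receives at most $(1-z_{s'})u_{s'}$ by transfers.

Shifts insert demand only at facilities of $T\cup M$, where $h_i\le H(1-2\epsilon)\le2\epsilon$. Transfers insert it at facilities where $h_i\le H(0)$. A level drops by at most the amount removed divided by $u_i$. Consequently, if $T\cap S=\emptyset$, the cost of the operation is at most
$$(\text{sum of its charges})+(1+a)f|T|-af|Q|. \tag{6}$$
If $T=\{o\}$ with $o\in S$, and there are no transfers or closings, the cost is at most
$$(\text{sum of its charges})+f(1-z_o)+\pi_o\cdot(\text{amount shifted on paths starting at }o). \tag{7}$$
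The last term of (7) cancels the part of the charges that assumed a drop in the level of $o$.

We now list operations with nonnegative multipliers.

**(a) Closings.** For each $s\in S\setminus M$ with $t_s>0$, perform the following experiment independently for each group $(s,o)$. With probability $p_{so}/t_s$, draw $\tau^o$ conditioned on $X^o_s=0$. Its row $s$ then transfers the entire group. Otherwise, call $o$ *blocked*.

Let $T$ be the set of blocked facilities. The outcome is *good* if $|T|\le1/\epsilon$ and all members of $T$ are regular. For a good outcome, we open $T$, perform all shifts ending in $T$, transfer the unblocked groups of $s$, and close $s$. If these shifts already move part of a cell of an unblocked group, we scale down the transfers of that cell so that they move only the remainder. The multiplier is $\lambda t_s$ times the probability of the outcome.

This operation empties $s$, because each cell of a blocked group is a one-arc path ending in $T$. Each $o\in T$ receives $\ell^*_o\le u_o$. The transfers fit by (4). The levels of facilities other than $s$ drop by at most $\sum_{o\in T}\nu_o\le\epsilon^{-2}$ in total, so $|R|\le1+\epsilon^{-3}$.

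**(b) Regular openings.** A regular $o$ is opened in (a) with total multiplier at most $\lambda\sum_s(t_s-p_{so})\le1$. We add the operation that opens $o$ and performs all shifts ending at $o$. Its multiplier is chosen to bring this total to 1.

**(c) Irregular openings.** For an irregular $o$, let
$$r_o=\begin{cases}\epsilon\nu_o&o\notin S,\\ \max\{1,\epsilon\nu_o\}&o\in M,\\ \max\Big\{\dfrac{u_o-\alpha_{oo}}{u_o-\ell_o},\ \epsilon\nu_o\Big\}&o\in S\setminus M.\end{cases}$$
In the last case $\alpha_{oo}\le\ell_o\le(1-\epsilon)u_o$. So $1\le r_o\le1/\epsilon+\epsilon\nu_o$ in all cases.

We take $T=\{o\}$ and perform a fraction $1/r_o$ of each shift ending at $o$, with multiplier $r_o$. The levels drop by at most $\nu_o/r_o\le1/\epsilon$ in total, so $|R|\le\epsilon^{-2}$. In the first two cases the new load of $o$ is at most $\max\{\ell_o,\ell^*_o\}\le u_o$. In the last case it is $\ell_o+(\ell^*_o-\alpha_{oo})/r_o\le u_o$.

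**(d) Cycles.** We perform all shifts along cycles in one operation, with multiplier 1.

**(e) Remaining transfers.** Counted with multipliers, the operations in (a) use at most the planned amount of each transfer. For each cell and each destination, we perform the rest of the planned amount as a separate operation with multiplier 1. This amount is at most the amount of the cell, and it fits at the destination by (4).

**(f) Level reductions.** For each $i\in S\setminus M$, we lower the level to $\ell_i/u_i$, with multiplier 1. This operation costs $-\pi_i(z_iu_i-\ell_i)$.

Counted with multipliers, the list performs every shift and every planned transfer exactly once. The multipliers sum to at most
$$3m+(m/\epsilon+\epsilon m)+1+nm^3\le\Gamma .$$

**Lemma 5.** *The terms of (6) and (7) other than the charges, summed over (a)–(e) with multipliers, are at most*
$$(1+a+2\epsilon)F^*+3\epsilon f|S|-f|M|-f\sum_{i\in S\setminus M}t_i. \tag{8}$$

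*Proof.* In the experiment for $s$, facility $o$ is blocked with probability $(t_s-p_{so})/t_s$. The union bound and Markov's inequality give
$$t_s\Pr[\text{not good}]\le\sum_{o\text{ irregular}}(t_s-p_{so})+\epsilon\sum_o(t_s-p_{so}),$$
where the sums range over nonempty groups. Sum over $s$, and use Lemma 3 and $a\lambda=1$. The closing terms contribute at most
$$-f\sum_{i\in S\setminus M}t_i+f\cdot|\{o\text{ irregular}\}|+\epsilon F^*.$$

Now assign to each $o\in S^*$ its opening terms from (6) and (7). Add $f$ if $o$ is irregular, and a further $f$ if $o\in M$. The totals are as follows.

- If $o$ is regular, the total is $(1+a)f$.
- If $o\notin S$ is irregular, the total is $(1+a)\epsilon\nu_of+f$.
- If $o\in M$, the total is $r_o(1-z_o)f+2f\le(2+\epsilon+\epsilon\nu_o)f$.
- If $o\in S\setminus M$, the total is $r_o(1-z_o)f+\pi_o\alpha_{oo}+f$. Since $1-z_o\le(u_o-\ell_o)/u_o$, we have $r_o(1-z_o)\le1-\alpha_{oo}/u_o+\epsilon\nu_o$. Also $\pi_o\le f/u_o$. So the total is at most $(2+\epsilon\nu_o)f$.

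As $1\le a\le2$, each total is at most $(1+a+\epsilon+3\epsilon\nu_o)f$. Summing over $o$ and subtracting the added $f|M|$ gives (8). ∎

Define
$$g_j=\frac1{d_j}\sum_{i\in S}\delta_ix_{ij}-\eta\ \in[-1,1].$$
These numbers can be computed from the local optimum alone.

**Theorem 3.** *Every local optimum for $k$ satisfies*
$$(1-3\epsilon)\,C(S,x)\le(1+a)F^*+(1+2\eta)C^*+2\sum_jg_jd_j(k^*_j-k_j)+7\epsilon B.$$

*Proof.* No listed operation is admissible, so their costs, weighted by the multipliers, sum to at least $-\epsilon B$. This sum is at most the sum of (3), (5), (8) and the costs in (f).

The last term of (3) and the costs in (f) combine to
$$-\sum_{i\in S\setminus M}\pi_iz_iu_i=\sum_{i\in S\setminus M}\big(-fz_i+2z_iP'(z_i)K_i\big).$$
Since $z_i+t_i=1$, the terms $-fz_i$ and the last two terms of (8) add up to $-f|S|$. The other terms indexed by $S\setminus M$ are nonnegative, so we may extend them to all of $S$. Using $F^*\le B$, we obtain
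$$\begin{aligned}C_s+(1-3\epsilon)f|S|\le{}&(1+a)F^*+C^*+7\epsilon B+2\sum_{i\in S}\delta_iK^*_i\\&+2\sum_{i\in S}K_i\Big(\delta_i\big(H(0)-H(z_i)\big)+(1+\delta_i)z_iP'(z_i)-H(z_i)\Big).\end{aligned}$$
By (1), the last sum is at most $\sum_i(\eta-\delta_i)K_i$. Finally, $\sum_iK^*_i=C^*$, so
$$\sum_i\delta_iK^*_i+\sum_i(\eta-\delta_i)K_i=\eta C^*+\sum_i(\delta_i-\eta)(K^*_i-K_i)=\eta C^*+\sum_jg_jd_j(k^*_j-k_j).\qquad∎$$

## 4 Choosing the weights

Theorem 3 gives the desired bound when $k=k^*$. We need less than this: it suffices that the error term is small in one run of the search.

Write $v_j=d_jk_j$ and $v^*_j=d_jk^*_j$. The vector $v^*$ lies in
$$V=\Big\{v\in\mathbb R^{\mathcal D}: v\ge0,\ \sum_jv_j\le B\Big\}.$$
Put $\sigma=\epsilon B/n$, $N=n/\epsilon^2$ and $v^1=0$. For $q=1,\dots,N$, the algorithm performs two steps.

1. Find a local optimum for the weights $k_j=v^q_j/d_j$, and compute its vector $g^q$.
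2. Let $v^{q+1}$ be the Euclidean projection of $v^q+\sigma g^q$ onto $V$.

The algorithm returns the cheapest of the $N$ solutions.

*Proof of Theorem 1.* Projection onto $V$ does not increase the distance to $v^*$, and $\|g^q\|^2\le n$. Hence
$$\|v^{q+1}-v^*\|^2\le\|v^q-v^*\|^2-2\sigma\langle g^q,v^*-v^q\rangle+\sigma^2n .$$
Summing over $q$ and using $\|v^*\|\le B$ gives
$$\frac1N\sum_{q=1}^N\langle g^q,v^*-v^q\rangle\le\frac{B^2}{2\sigma N}+\frac{\sigma n}2=\epsilon B.$$
So some round has $\langle g^q,v^*-v^q\rangle\le\epsilon B$. By Theorem 3, the solution of that round satisfies
$$(1-3\epsilon)\,C(S,x)\le(1+1/\lambda)F^*+(1+2\eta)C^*+9\epsilon B.$$
We have $\eta\le\eta_\lambda+\epsilon$ and $B\le6\,\mathrm{OPT}$. Taking $\epsilon$ sufficiently small in terms of $\epsilon_0$ gives the stated bound.

Each round restarts from the same initial state, and the bound on the bit length of states in the proof of Theorem 2 does not depend on the weights. Projection onto $V$ can be computed exactly by sorting, and it multiplies a common denominator by at most $n$. Thus all numbers have polynomial length, and the algorithm runs in polynomial time. ∎

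## 5 Final remarks

Theorem 1 gives the ratio 2.103 for equal opening costs and arbitrary hard capacities. With $\lambda=1$, it gives the coefficient 2 on $F^*$ and $5-4\ln2<2.228$ on $C^*$. The polynomial bounding the running time has very large degree. We do not claim that the analysis is tight, and it does not bound the integrality gap of any linear program.

We have not obtained a comparable result for arbitrary opening costs. The proof uses equal costs in two ways. First, when a closing is blocked at an optimal facility that is already open, the cost of that facility pays for the lost closing. Second, equal costs let us restrict $T$ and $R$ to constant size at a small loss. With general costs, one expensive facility may have to be exchanged for arbitrarily many cheap ones. It remains open whether these obstacles can be removed, and whether a ratio of 2 or less is possible for equal costs.
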